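# The Price of Universal Optimality of the Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy release of sensitive data is often consumed by many parties, each holding different prior knowledge. For scalar data, one run of the Laplace mechanism serves all of them optimally. We determine the price of this property in higher dimension. For $N$-dimensional data, we prove that the Laplace mechanism at privacy level $O(N^{3/4})\,\epsilon$ can be post-processed to have mean-squared error no larger than that of any given $\epsilon$-Lipschitz private mechanism, at every input. The exponent $3/4$ cannot be improved by any mechanism. More generally, if the error may grow by a factor $1+\eta\in[1,2]$, the least sufficient increase of the privacy level is $\Theta(\min\{\sqrt{N/\eta},\,N^{3/4}\})$, and the Laplace mechanism attains it. The results hold for the $\ell_1$-norm, the $\ell_2$-norm, and the composite norm that models multiple users with high-dimensional data.

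## I. Introduction

A device that publishes its location or its power consumption rarely knows who will use the report. One service may know that the device is on a highway, and another that it is in one of a few buildings. Each would prefer a private mechanism tailored to its knowledge. Running all these mechanisms would accumulate privacy loss without bound, so it is natural to ask for one release from which every recipient can recover the accuracy of its own best mechanism.

Differential privacy [2] and its metric version [3] make this question precise. Koufogiannis, Han, and Pappas [1] call the metric version *Lipschitz privacy*. They show that Laplace noise has the least mean-squared error among additive, input-independent noises for the $\ell_1$-norm, the $\ell_2$-norm, and a composite of the two. This comparison leaves out mechanisms that exploit prior knowledge. For locations in the plane [4], such mechanisms are computed by linear programming, one prior at a time [5], and post-processing the Laplace mechanism is a practical alternative [6].

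In one dimension, the alternative loses nothing. Ghosh, Roughgarden, and Sundararajan [7] proved that discrete Laplace noise is *universally optimal* for a single count. Their theorem was extended to minimax recipients in [8] and to data in an interval in [9]. Brenner and Nissim [10] showed that universal optimality fails for histograms and for two counts, and proposed looking for an approximate notion. Related work studies restricted classes of losses on metric spaces [11], input-wise comparisons with unbiased mechanisms [12], and the conversion of Laplace noise into Gaussian noise [13].

In this work, we ask by what factor $C$ the privacy level must be relaxed so that one mechanism matches the mean-squared error of all $\epsilon$-private mechanisms. An elementary simulation gives a first answer. If a competitor is applied to the output of the Laplace mechanism at level $C\epsilon$, its error grows by a factor of at most $(1-1/C)^{-N}$. Thus $C=O(N/\eta)$ suffices for a factor $1+\eta$. This bound diverges as $\eta\to0$, and we know of no earlier finite bound for $\eta=0$, even in the plane.

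We prove that the answer, for all $N$ and all $\eta\in[0,1]$, is
$$
C=\Theta\Big(\min\big\{\sqrt{N/\eta},\;N^{3/4}\big\}\Big).
$$
The upper bound is attained by the Laplace mechanisms of [1]. It holds input by input, against competitors that may be biased, non-additive, and defined only on a subset of the space. The lower bound applies to every mechanism. For independent users, $N$ can be replaced by the dimension of one user's data. In particular, a constant factor gives exact universal optimality, in mean-squared error, for any number of independent locations.

The upper bound combines Kirszbraun's ball-intersection argument [14] with shrinkage in the spirit of James and Stein [15]. Its $(1+\eta)$ part is related to oracle inequalities for aggregation [16], [17]. The lower bound uses the soft-covering idea of Wyner [18].

Section II reviews Lipschitz privacy. Section III turns the comparison of mechanisms into a geometric problem. Section IV establishes the main results, and Section V discusses them.

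## II. Lipschitz Privacy Overview

We write $|\cdot|$ for the Euclidean norm and $\Delta(\mathcal Y)$ for the probability measures on a measurable space $\mathcal Y$. The letter $K$ denotes absolute constants that may change from line to line.

**Definition 1** ([1], [3]). Let $(\mathcal U,d)$ be a metric space. A mechanism $Q:\mathcal U\to\Delta(\mathcal Y)$ is *$\epsilon$-Lipschitz private* if
$$
\mathbb P(Qu\in\mathcal S)\le e^{\epsilon\, d(u,u')}\,\mathbb P(Qu'\in\mathcal S)
$$
for all $u,u'\in\mathcal U$ and all measurable $\mathcal S\subseteq \mathcal Y$.

Suppose that $n$ users each contribute a vector $u_i\in\mathbb R^m$, and let $N=nm$. Unless stated otherwise, privacy refers to the composite norm
$$
\|u\|=\sum_{i=1}^n|u_i|,\qquad\text{which satisfies}\qquad \frac{\|u\|_1}{\sqrt m}\le\|u\|\le\sqrt n\,|u|. \tag{1}
$$
The cases $m=1$ and $n=1$ are the $\ell_1$-norm and the $\ell_2$-norm. The *Laplace mechanism at level $\epsilon$* releases $u+V$, where $V$ has density proportional to $e^{-\epsilon\|\cdot\|}$. It is $\epsilon$-Lipschitz private.

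The following extension property is due to Borgs, Chayes, Smith, and Zadik [19].

**Lemma 2.** *Let $Q$ be $\epsilon$-Lipschitz private for $|\cdot|$ on a nonempty set $\mathcal U\subseteq\mathbb R^N$. Then $Q$ has a $2\epsilon$-Lipschitz private extension to $\mathbb R^N$. If $\mathcal U=\mathbb R^N$, then $Q$ has jointly measurable densities $q(u,y)$ such that $\ln q(\cdot,y)$ is $\epsilon$-Lipschitz for every $y$.*

*Proof.* Choose a countable dense set $\mathcal U_0\subseteq\mathcal U$. The measures $Qu$ are mutually absolutely continuous, so take densities $q(u,\cdot)$, $u\in\mathcal U_0$, with respect to one of them. After a change on a null set, every $\ln q(\cdot,y)$ is $\epsilon$-Lipschitz on $\mathcal U_0$. Extend $q$ by $q(u,y)=\inf_{u'\in\mathcal U_0}e^{\epsilon|u-u'|}q(u',y)$. This function and its integral over $y$ both have $\epsilon$-Lipschitz logarithms, so normalizing gives a $2\epsilon$-Lipschitz private mechanism. By continuity, $q(u,\cdot)$ is already the density of $Qu$ for every $u\in\mathcal U$. ∎

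Only one property of Laplace noise will be needed.

**Definition 3.** A random vector $V$ is *$\sigma$-concentrated* if it has a continuous even density and
$$
\mathbb E\exp\big(|f(V)-\mathbb Ef(V)|/\sigma\big)\le6
$$
for every real function $f$ that is $1$-Lipschitz for $|\cdot|$.

Such an $f$ has variance at most $10\sigma^2$. Hence $\mathbb E|AV|^2\le10\sigma^2\operatorname{tr}(A^TA)$ for every matrix $A$.

**Proposition 4.** *Laplace noise at level $\epsilon$ is $\sigma$-concentrated with $\sigma=\sqrt{26m}/\epsilon$.*

*Proof.* A spherically symmetric log-concave vector $W\in\mathbb R^m$ satisfies the Poincaré inequality $\operatorname{Var}f(W)\le\sigma^2\,\mathbb E|\nabla f(W)|^2$ with $\sigma^2=13\,\mathbb E|W|^2/m$ [20]. For one block of Laplace noise, this constant is $13(m+1)/\epsilon^2\le 26m/\epsilon^2$; for $m=1$, the constant $4/\epsilon^2$ is classical. The inequality passes to independent blocks with the same constant. It implies $\mathbb Ee^{t(f-\mathbb Ef)}\le(2+t\sigma)/(2-t\sigma)$ for $1$-Lipschitz $f$ and $0\le t<2/\sigma$ [21]. Apply this to $\pm f$ with $t=1/\sigma$. ∎

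## III. Universal Optimality as Geometric Constraint

For a prior $\pi$ and a mechanism $Q$, let $\operatorname{mmse}(\pi,Q)=\mathbb E\,|U-\mathbb E[U\mid QU]|^2$, where $U\sim\pi$. This is the error of a recipient who post-processes the response optimally.

**Definition 5.** A mechanism $M$ on $\mathbb R^N$ is *$(\epsilon,\eta)$-universal* if
$$
\operatorname{mmse}(\pi,M)\le(1+\eta)\operatorname{mmse}(\pi,Q)
$$
for every finitely supported prior $\pi$ and every $\epsilon$-Lipschitz private mechanism $Q$ on $\mathbb R^N$.

### A. Mean and Variance of a Private Mechanism

In the rest of this section, $Q:\mathbb R^N\to\Delta(\mathbb R^N)$ is $1$-Lipschitz private for $|\cdot|$, and $V$ is $\sigma$-concentrated. If $Q$ has infinite mean-squared error at one input, the same holds at all inputs, and there is nothing to match. Otherwise, define
$$
F(u)=\mathbb E\,Qu,\qquad b(u)=u-F(u),\qquad \Gamma(u)=\operatorname{Cov}(Qu),\qquad v(u)=\operatorname{tr}\Gamma(u).
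$$
The error of $Q$ is the continuous function
$$
R(u)=\mathbb E|Qu-u|^2=|b(u)|^2+v(u).
$$

**Lemma 6.** *For all $u,u',a\in\mathbb R^N$, with $\rho=|u-u'|$,*
$$
v(u')\le e^{\rho}v(u),\qquad |\langle a,F(u')-F(u)\rangle|\le\rho e^{\rho}\sqrt{a^T\Gamma(u)a}.
$$
*In particular, $|F(u')-F(u)|\le\rho e^\rho\sqrt{v(u)}$.*

*Proof.* Let $f$ be the density of $Qu'$ with respect to $Qu$, so that $|\ln f|\le\rho$. Let $\xi$ be the response minus $F(u)$, and let $\mathbb E_u$ denote expectation under $Qu$. Then $v(u')\le\mathbb E_u[f|\xi|^2]$ and
$$
F(u')-F(u)=\mathbb E_u[(f-1)\xi]. \tag{2}
$$
The claims follow from $f\le e^\rho$ and $|f-1|\le\rho e^\rho$. ∎

The next inequality contains no exponential factor and does not depend on the dimension.

**Lemma 7.** *Let $\gamma=416\sigma^2$. There are Borel functions $\psi(u,\cdot):\mathbb R^N\to[0,\infty]$ with $\mathbb E\psi(u,V)\le v(u)/2$ such that, for all $u,u',y$,*
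$$
2|\langle u'-u,F(u')-F(u)\rangle|\le\tfrac14|F(u')-F(u)|^2+2\gamma|u'-u|^2+\psi(u,y-u)+\psi(u',y-u'). \tag{3}
$$

*Proof.* Keep the notation of the previous proof and put $\Phi=F(u')-F(u)$. For every $t\ge0$,
$$
|f-1|\,t\le\rho\,(4f+4+te^{t/4}). \tag{4}
$$
Indeed, if $t\le4|\ln f|$, the left side is at most $4\rho(f+1)$. Otherwise, $|f-1|\le|\ln f|\,e^{|\ln f|}\le\rho e^{t/4}$.

For $w\in\mathbb R^N$, let $t=|\langle w,\xi\rangle|/(\sigma|\xi|)$, with $0/0=0$, and define $H(u,w)=\mathbb E_u[|\xi|\,te^{t/4}]$. For fixed $\xi$ and $w=V$, Definition 3 gives $\mathbb Ee^t\le6$. Since $t^2e^{t/2}\le16e^{-2}e^t$, Jensen's inequality yields $\mathbb EH(u,V)^2\le13v(u)$.

We have $\mathbb E_u[f|\xi|]\le\sqrt{v(u')}+|\Phi|$. Thus (2) and (4) give
$$
|\langle w,\Phi\rangle|\le\sigma\rho\Big(4|\Phi|+4\sqrt{v(u')}+4\sqrt{v(u)}+H(u,w)\Big).
$$
Apply this with $w=y-u$. Apply it again with $u,u'$ exchanged and $w'=y-u'$. Set $B(u,w)=8\sqrt{v(u)}+H(u,w)$. Since $u'-u=w-w'$,
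$$
\begin{aligned}
2|\langle u'-u,\Phi\rangle|&\le16\sigma\rho|\Phi|+2\sigma\rho\big(B(u,w)+B(u',w')\big)\\
&\le\tfrac14|\Phi|^2+(256+576)\sigma^2\rho^2+\tfrac1{288}\big(B(u,w)^2+B(u',w')^2\big).
\end{aligned}
$$
Take $\psi=B^2/288$, and note that $\mathbb EB(u,V)^2\le(8+\sqrt{13})^2v(u)\le144v(u)$. ∎

### B. Post-Processing by Intersecting Balls

Given a response $y$, we assign a tolerated error to every possible input and look for one estimate that meets all the tolerances. The following form of Kirszbraun's argument [14] reduces this to a condition on pairs of inputs.

**Lemma 8.** *For $u\in\mathbb Q^N$, let $h_u:\mathbb R^N\to\mathbb R^N$ and $\psi_u:\mathbb R^N\to[0,\infty]$ be Borel maps such that, for all $u,u',y$,*
$$
|u-u'|^2\le|h_u(y)-h_{u'}(y)|^2+\psi_u(y)+\psi_{u'}(y).
$$
*Then there is a Borel map $\theta$ with $|\theta(y)-u|^2\le|h_u(y)|^2+\psi_u(y)$ for all $y$ and all $u\in\mathbb Q^N$.*

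*Proof.* Fix $y$ and finitely many inputs with $\psi_u<\infty$. Let $\theta$ minimize $\max_u\{|\theta-u|^2-|h_u|^2-\psi_u\}$. By the optimality condition, $\theta=\sum_up_uu$ for a probability vector $p$ supported on the inputs that attain the maximum. Then
$$
\sum_up_u|\theta-u|^2=\frac12\sum_{u,u'}p_up_{u'}|u-u'|^2\le\sum_up_u\big(|h_u|^2+\psi_u\big),
$$
so the maximum is at most zero. Hence any finitely many of the prescribed balls intersect, and by compactness all of them do. Let $\theta(y)$ be the point of least norm in the intersection. It is the limit of the corresponding points for finite subfamilies, which are Borel functions of the radii. ∎

**Remark 1.** By Fatou's lemma and continuity of the density of $V$, the function $u\mapsto\mathbb E|\theta(u+V)-u|^2$ is lower semicontinuous. A bound by a multiple of $R(u)$ therefore extends from $\mathbb Q^N$ to $\mathbb R^N$.

## IV. Optimal Universal Mechanisms

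For $0\le\eta\le1$, let
$$
P(N,\eta)=\min\big\{\sqrt{N/\eta},\;N^{3/4}\big\},\qquad P(N,0)=N^{3/4}.
$$

**Theorem 9.** *There are absolute constants $c_0,C_0>0$ such that the following hold for all $n,m\ge1$, $\epsilon>0$, and $\eta\in[0,1]$.*

*(a) Let $V$ be Laplace noise at level $C\epsilon$, where $C\ge C_0P(N,\eta)$. For every nonempty $\mathcal U\subseteq\mathbb R^N$ and every $\epsilon$-Lipschitz private $Q:\mathcal U\to\Delta(\mathbb R^N)$, there is a Borel map $\theta$ such that*
$$
\mathbb E|\theta(u+V)-u|^2\le(1+\eta)\,\mathbb E|Qu-u|^2\qquad\text{for all }u\in\mathcal U.
$$

*(b) If a $C\epsilon$-Lipschitz private mechanism on $\mathbb R^N$, with any set of responses, is $(\epsilon,\eta)$-universal, then $C\ge c_0P(N,\eta)$.*

Post-processing preserves privacy, so (a) also applies to any private mechanism followed by any estimator. In particular, the Laplace mechanism in (a) is $(\epsilon,\eta)$-universal. A Bayesian recipient need not construct $\theta$, because its posterior mean is at least as good. Since the bound holds at every input, it also covers recipients who minimize the worst-case error over a set.

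Part (a) is proved in the next two subsections, and part (b) in the third.

### A. Matching the Error up to a Factor $1+\eta$

**Theorem 10.** *Let $Q$ and $V$ be as in Section III. If $0<\eta\le1$ and $\sigma\le\sqrt\eta/41$, there is a Borel map $\theta$ with $\mathbb E|\theta(u+V)-u|^2\le(1+\eta)R(u)$ for all $u$.*

*Proof.* Expanding $|b(u)-b(u')|^2$ and using (3) gives
$$
(1-2\gamma)|u-u'|^2\le|b(u)-b(u')|^2+\psi(u,y-u)+\psi(u',y-u').
$$
After division by $1-2\gamma$, Lemma 8 provides $\theta$ with
$$
(1-2\gamma)|\theta(y)-u|^2\le|b(u)|^2+\psi(u,y-u).
$$
For $y=u+V$, the right side has expectation at most $R(u)$. Since $2\gamma\le\eta/2$, Remark 1 completes the proof. ∎

### B. Matching the Error Exactly

Theorem 10 requires the noise to vanish as $\eta\to0$. In fact, no further reduction is needed once $\sigma$ reaches the order $N^{-1/4}$.

**Theorem 11.** *There is an absolute constant $\lambda>0$ with the following property. If $Q$ and $V$ are as in Section III and $\sigma\le\lambda^2N^{-1/4}$, there is a Borel map $\theta$ with $\mathbb E|\theta(u+V)-u|^2\le R(u)$ for all $u$.*

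We outline the construction here and give the complete proof in the Appendix.

Moving the estimate a fraction of order $\sigma^2$ toward $y$ gains about $\sigma^2|b(u)|^2$ and costs about $N\sigma^6$. This removes the loss in Theorem 10, except where both the bias and the variance of $Q$ are small. Such inputs lie near fixed points $z$ of $F$ with small variance, and privacy forces these fixed points to be far apart.

Near $z$, we use an explicit shrinkage estimator that is adapted to $\Gamma(z)$ and whose strength increases with $|u-z|$. This distance is unknown, but it can be estimated from $|y-z|^2$. The fluctuations of $|V|^2$ have order $\sigma^2\sqrt N$, so the estimate is accurate when $\sigma\ll N^{-1/4}$.

*Proof of Theorem 9(a).* By (1) and Lemma 2, $Q$ extends to a mechanism on $\mathbb R^N$ that is $2\epsilon\sqrt n$-Lipschitz private for $|\cdot|$. Multiply inputs, responses, and noise by $2\epsilon\sqrt n$. The mechanism becomes $1$-Lipschitz private. By Proposition 4, the noise becomes $\sigma$-concentrated with $\sigma=11\sqrt N/C$. Thus $\sigma\le(11/C_0)\max\{\sqrt\eta,N^{-1/4}\}$, and for large $C_0$ either Theorem 10 or Theorem 11 applies. ∎

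### C. Lower Bound for Arbitrary Mechanisms

Let $M$ be $C\epsilon$-Lipschitz private and $(\epsilon,\eta)$-universal. We first find a Gaussian prior about which $M$ reveals little, and then replace it by a large random sample. The replacement barely helps $M$. It separates the possible inputs, however, so a competitor can report any chosen bit about them.

*Proof of Theorem 9(b).* Rescale so that $\epsilon=1/\sqrt n$. By (1), $M$ is $C$-Lipschitz private for $|\cdot|$.

Let $d(u,u')=\|u-u'\|_1/\sqrt N$. For a function $\varphi$ that is $1$-Lipschitz for $d$, let $Q_\varphi$ respond $\pm1$ with probability $1/(1+e^{\mp\varphi(u)})$. Its mean response is $\tanh(\varphi(u)/2)$, and by (1) it is $\epsilon$-Lipschitz private.

*Bounded dimension.* Take the uniform prior on $\pm\ell\,\mathbf e_1$, where $\ell=6\sqrt N$, and let $\varphi(u)=\langle u,\mathbf e_1\rangle/\sqrt N$. Multiplying the response of $Q_\varphi$ by $\ell\,\mathbf e_1$ gives error $2\ell^2(1-\tanh3)\le\ell^2/50$. Comparison with the input $0$ shows that the error of $M$ is at least $e^{-C\ell}\ell^2$. Hence $C\ge1/(2\sqrt N)$. After decreasing $c_0$, this settles all $N$ below any fixed absolute threshold.

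For large $N$, we may assume $\eta\ge N^{-1/2}$, since increasing $\eta$ to this value preserves both universality and $P(N,\eta)$. Suppose that $C\le c\sqrt{N/\eta}$ for a small absolute constant $c\le1$. Then $C\le cN$ and $\eta C^2\le cN$. The constants $K$ below do not depend on $c$.

*A Gaussian prior.* Set
$$
r_0=48,\qquad \beta^2=r_0^2/N,\qquad \alpha^2=10\eta r_0^2,\qquad \Sigma_i=\beta^2I+\alpha^2\mathbf e_i\mathbf e_i^T .
$$
Let $q(u,y)$ be the densities of $M$ from Lemma 2, with reference measure $\nu$. Put $j_i(u)=\int(\partial_i\ln q)^2q\,d\nu$. By Rademacher's theorem, $\sum_ij_i(u)\le C^2$ for almost every $u$. Some $j_i$ therefore has mean at most $C^2/N$ under $\mathcal N(0,(\alpha^2+\beta^2)I)$.

This Gaussian is a mixture of translates of $\mathcal N(0,\Sigma_i)$. Thus one translate $\pi$ satisfies $\int j_i\,d\pi\le C^2/N$. Move the origin to the mean of $\pi$, and take $\nu$ to be the response distribution at the origin. Then $e^{-C|u|}\le q(u,y)\le e^{C|u|}$.

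Let $U\sim\pi$ and $Y\sim MU$. Gaussian integration by parts gives the posterior mean
$$
\bar u(y)=\Sigma_i\,\mathbb E[\nabla_u\ln q(U,y)\mid Y=y].
$$
Consequently, $|\bar u|\le KC$ and
$$
\mathbb E|\bar u(Y)|^2\le\beta^4C^2+(\alpha^2+\beta^2)^2\frac{C^2}N\le Kc^2\Big(\frac1{N\eta}+\eta\Big)\le Kc^2\eta. \tag{5}
$$

*A sampled prior.* Let $\hat\pi$ be the empirical measure of $J=\lceil e^{N/40}\rceil$ independent samples from $\pi$. Define
$$
\hat S=\int|u|^2d\hat\pi,\qquad\hat p(y)=\int q(u,y)\,d\hat\pi,\qquad\hat a(y)=\int u\,q(u,y)\,d\hat\pi.
$$
Then $\operatorname{mmse}(\hat\pi,M)=\hat S-\hat G$, where $\hat G=\int|\hat a|^2/\hat p\,d\nu$. Jensen's inequality gives $\hat p\ge e^{-C\sqrt{\hat S}}$, so
$$
\hat G\le2\int|\bar u|^2\hat p\,d\nu+2e^{C\sqrt{\hat S}}\int|\hat a-\bar u\hat p|^2\,d\nu. \tag{6}
$$
The first integral has expectation $\mathbb E|\bar u(Y)|^2$. For each $y$, the vector $\hat a-\bar u\hat p$ is an average of $J$ independent centered vectors. The second integral therefore has expectation at most
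$$
J^{-1}\,\mathbb E\big[(|U|+KC)^2e^{2C|U|}\big]\le KJ^{-1}e^{K(C+\eta C^2)}\le KJ^{-1}e^{KcN}. \tag{7}
$$
Here we used the Gaussian concentration bound $\mathbb Ee^{t|U|}\le\exp\big(t\sqrt{r_0^2+\alpha^2}+\alpha^2t^2\big)$ for $t\ge0$.

*The competitor.* The coordinates of the difference of two samples are independent, and each exceeds $\beta$ in absolute value with probability at least $0.479$. By Hoeffding's inequality, at least $N/4$ of them do so, except with probability $e^{-N/10}$. Thus, with probability at least $1-J^2e^{-N/10}$, any two samples are at $d$-distance at least $r_0/4=12$.

On this event, $\varphi(u)=6\operatorname{sign}\langle u,\mathbf e_i\rangle$ is $1$-Lipschitz on the sample and extends to a $1$-Lipschitz function on $\mathbb R^N$. Let $a=\mathbb E|\langle U,\mathbf e_i\rangle|$, so that $a^2\ge0.63\alpha^2$. Multiplying the response of $Q_\varphi$ by $a\mathbf e_i$ gives error $\hat S-\hat g$, where
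$$
\hat g=2a\tanh(3)\int|\langle u,\mathbf e_i\rangle|\,d\hat\pi-a^2,\qquad\mathbb E\hat g\ge0.6\alpha^2.
$$

*Comparison.* Both $\hat S$ and $\hat g$ have variance at most $K/J$. For large $N$, the following therefore hold together with positive probability: the sample is separated, $\hat S$ and $\hat g$ are within $J^{-1/4}$ of their means, and both integrals in (6) are at most ten times their means. For such a sample and small $c$, (5)–(7) give
$$
\begin{aligned}
\operatorname{mmse}(\hat\pi,M)-(1+\eta)\operatorname{mmse}(\hat\pi,Q_\varphi)
&\ge(1+\eta)\hat g-\eta\hat S-\hat G\\
&\ge(0.6-0.4\eta)\alpha^2-\eta r_0^2-Kc^2\eta-Ke^{-N/160}\\
&\ge(r_0^2-Kc^2)\eta-Ke^{-N/160}.
\end{aligned}
$$
Since $\eta\ge N^{-1/2}$, this is positive when $c$ is small and $N$ exceeds an absolute constant. This contradicts universality. ∎

### D. Multiple Independent Users

Theorem 9 allows arbitrary correlations among users. Without them, the number of users plays no role.

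**Theorem 12.** *If Definition 5 is restricted to priors under which the $n$ users are independent, the least achievable factor $C$ is $\Theta(P(m,\eta))$. The Laplace mechanism attains this order.*

*Proof.* Let $Q$ be $\epsilon$-Lipschitz private with responses in $\mathbb R^N$. Define a mechanism on $\mathbb R^m$ that takes $u_i$, draws the other users from the prior, runs $Q$, and returns the $i$-th block. By independence, its average error is that of $Q$ on this block. It is $\epsilon$-Lipschitz private for $|\cdot|$, so Theorem 9(a) with $n=1$ matches its error, up to the factor $1+\eta$, using only $u_i+V_i$. Summing over $i$ proves the upper bound. For the lower bound, fix all users but one and apply Theorem 9(b). ∎

### E. Queries Other than the Identity

The existence of a finite factor at $\eta=0$ depends on the query. It already fails for a single coordinate.

**Proposition 13.** *Let $N\ge2$ and $\epsilon>0$, and let $M$ be Lipschitz private on $\mathbb R^N$ at any finite level. For some prior on three points, an $\epsilon$-Lipschitz private mechanism estimates the first coordinate with smaller mean-squared error than every post-processing of $M$.*

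*Proof.* Let $M$ be $\Lambda$-Lipschitz private for $|\cdot|$, with $\Lambda>0$ and densities $q$ as in Lemma 2. By the theorems of Rademacher and Fubini, there is an input at which $q(\cdot,y)$ is differentiable for almost every $y$. Move it to the origin and normalize $q(0,\cdot)=1$.

Let $(S,W)$ equal $(1,0)$ with probability $1/2$ and $(-1,\pm1)$ with probability $1/4$ each. Take $U=\delta(aS,W,0,\dots,0)$ with $0<a<\epsilon/(4\Lambda)$. Since $\mathbb ES=\mathbb E[SW]=0$, dominated convergence shows that $M$ reduces the variance of the first coordinate by
$$
\delta^2a^2\int\frac{(\mathbb E[Sq(U,y)])^2}{\mathbb Eq(U,y)}\,d\nu(y)\le a^4\Lambda^2\delta^4+o(\delta^4).
$$
The binary mechanism $Q_\varphi$ with $\varphi(u)=\epsilon(\delta/2-|\langle u,\mathbf e_2\rangle|)$ is $\epsilon$-Lipschitz private. It reduces that variance by $\delta^2a^2\tanh^2(\epsilon\delta/4)$, which is larger for small $\delta$. ∎

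## V. Discussion

We determined, up to absolute constants, how much privacy must be given up for one release to match the mean-squared error of every private mechanism. The Laplace mechanism attains the optimal trade-off. As the tolerance $\eta$ decreases, the price grows like $\sqrt{N/\eta}$ until $\eta\approx N^{-1/2}$. Beyond that point, exact universal optimality costs only a further constant factor.

Theorem 9(a) also applies to ordinary differential privacy for histograms. An $\epsilon$-differentially private mechanism on $\mathbb Z_{\ge0}^N$, under addition or removal of one record, is $\epsilon$-Lipschitz private for the $\ell_1$-norm. Our lower bound uses continuous data and makes no claim about this lattice. The constants in the proofs are large, and the exact price in the plane, which is the relevant case for location data, remains to be determined.

## Appendix: Extended Proofs

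We prove Theorem 11. The constants $K$ do not depend on $\lambda$, and each estimate is asserted for $\lambda$ below an absolute threshold.

Increasing $\sigma$ preserves Definition 3, so we assume $\sigma=\lambda^2N^{-1/4}$. With $\mu=\mathbb E|V|\le\sqrt{10N}\,\sigma$, we have
$$
\sigma\le\lambda^2,\qquad\sigma\mu\le4\lambda^4. \tag{8}
$$
If $v$ vanishes somewhere, then $Q$ always returns the same point and the claim is trivial. We therefore assume $v>0$.

### A. Centers

A point $z$ is a *center* if $F(z)=z$ and
$$
s_z:=\frac{\sqrt{v(z)}}{\lambda\sigma}\le e^{-8}.
$$
Its *radius* is $L_z=\frac14\ln(1/s_z)\ge2$. A center is *near* an input $u$ if $|u-z|\le L_z/2$, and *far* from $u$ otherwise.

**Lemma 14.**

*(i) Distinct centers satisfy $|z-z'|\ge4\max\{L_z,L_{z'}\}$.*

*(ii) For every $u$, the sum over all centers satisfies $\sum_ze^{-|u-z|}\le2$.*

*(iii) If no center is near $u$, then $v(u)\ge\lambda^2\sigma^2e^{-18(|b(u)|+1)}$.*

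*Proof.* (i) With $\rho=|z-z'|$, Lemma 6 gives $\rho=|F(z)-F(z')|\le\rho e^\rho s_z$. Hence $\rho\ge4L_z$, and the same holds for $z'$.

(ii) By (i), the unit balls about the centers are disjoint. By Chebyshev's inequality, $Qz$ lies in the ball about $z$ with probability at least $1/2$. Thus $Qu$ lies in it with probability at least $e^{-|u-z|}/2$.

(iii) Let $D_0=|b(u)|+1$ and suppose that $\sqrt{v(u)}<\lambda\sigma e^{-9D_0}$. For $|u'-u|\le D_0$, Lemma 6 gives
$$
|F(u')-u|\le|b(u)|+D_0e^{D_0}\sqrt{v(u)}\le D_0.
$$
Since $F$ is continuous, Brouwer's theorem provides a fixed point $z$ with $|z-u|\le D_0$. By Lemma 6 again, $s_z\le e^{-8D_0}$. Thus $z$ is a center near $u$. ∎

### B. The Estimator

*Global estimator.* Let $h_u(y)=(1-\gamma)b(u)-2\gamma(y-u)$. Then
$$
h_{u'}(y)-h_u(y)=(1+\gamma)(u'-u)-(1-\gamma)\big(F(u')-F(u)\big).
$$
Since $\gamma\le1/2$, expanding the square and using (3) verifies the hypothesis of Lemma 8 with $\psi_u(y)=\psi(u,y-u)$. We obtain a map $\theta_*$ such that, for all $u\in\mathbb Q^N$,
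$$
|\theta_*(u+V)-u|^2\le|(1-\gamma)b(u)-2\gamma V|^2+\psi(u,V). \tag{9}
$$

*Local estimators.* Put $r(w)=\max\{1,|w|^2-\mu^2\}^{1/2}$. For a center $z$, define
$$
k_z=\sigma^2s_z,\qquad A_z=\frac{2\Gamma(z)}{k_z},\qquad\kappa_z(w)=k_ze^{4r(w)},
$$
$$
\theta_z(y)=z+\big(A_z+\kappa_z(y-z)I\big)(y-z).
$$
These definitions give
$$
v(z)=\lambda^2s_zk_z,\qquad\operatorname{tr}A_z=2\lambda^2s_z. \tag{10}
$$

*Selection.* The centers are countable by Lemma 14(i), so fix an enumeration. Let $\theta(y)=\theta_z(y)$ for the first center with $r(y-z)\le L_z$. If there is no such center, let $\theta(y)=\theta_*(y)$.

From now on, fix $u\in\mathbb Q^N$ and write $b=b(u)$. Define the excess loss
$$
X=|\theta(u+V)-u|^2-|b|^2,
$$
and define $X_*$ and $X_z$ in the same way from $\theta_*$ and $\theta_z$. Let $E_z$ be the event $\{r(u+V-z)\le L_z\}$. By Remark 1, it suffices to prove that $\mathbb EX\le v(u)$.

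### C. Excess Loss of the Global Estimator

With the convention $0/0=0$, set
$$
T_*=1+\frac1\sigma\Big(\big||V|-\mu\big|+\frac{|\langle b,V\rangle|}{|b|}\Big),
$$
$$
T_z=1+\frac1\sigma\Big(\big||V|-\mu\big|+\frac{|\langle u-z,V\rangle|}{|u-z|}+\frac{|\Gamma(z)^{1/2}V|}{\sqrt{v(z)}}\Big).
$$
The last summand is a $1$-Lipschitz function of $V$ with mean at most $\sqrt{10}\,\sigma$. Definition 3, Hölder's inequality, and (8) show that each of these variables $T$ satisfies
$$
\mathbb Ee^{T/3}\le K,\qquad\sigma|V|\le5\lambda^4T,\qquad\big||V|^2-\mu^2\big|\le9\lambda^4T^2. \tag{11}
$$

By (9),
$$
X_*\le\psi(u,V)-\gamma|b|^2+4\gamma\sigma|b|T_*+4\gamma^2|V|^2.
$$
Use $4\sigma|b|T_*\le|b|^2/2+8\lambda^4T_*^2$ and $4\gamma|V|^2\le K\lambda^8T_*^2$ to get
$$
X_*\le\psi(u,V)+\Xi,\qquad\text{where }\ \Xi=\gamma\big(9\lambda^4T_*^2-|b|^2/2\big)^+. \tag{12}
$$

### D. Excess Loss of a Local Estimator

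Fix a center $z$ and drop the subscript from $s,L,k,A,T$. Write $x=u-z$, $D=|x|$, $r=r(x+V)$, and $\kappa=ke^{4r}$.

By (8) and (11), $|x+V|^2-\mu^2$ differs from $D^2$ by at most $2\lambda^2TD+9\lambda^4T^2$. Completing the square gives
$$
\big|r-\max\{1,D\}\big|\le5\lambda^2T. \tag{13}
$$

Since $b=x-(F(u)-F(z))$, Lemma 6 yields
$$
|b|^2\ge D^2-2De^D\sqrt{x^T\Gamma(z)x}\ge D^2-\tfrac12x^TAx-kD^2e^{2D}.
$$
On $E_z$ we have $\kappa\le\sigma^2$. By (10), the matrix $W=A+\kappa I$ then satisfies $0\preceq W\preceq\frac12I$, so
$$
|W(x+V)-x|^2\le D^2-x^TWx-2\langle Wx,V\rangle+2|WV|^2.
$$
Subtracting the previous display, we find that on $E_z$,
$$
X_z\le(ke^{2D}-\kappa)D^2-\tfrac12x^TAx-2\langle Ax,V\rangle-2\kappa\langle x,V\rangle+4|AV|^2+4\kappa^2|V|^2. \tag{14}
$$

The three terms containing $A$ sum to at most $4V^TAV\le8\lambda^2kT^2$. Moreover,
$$
2\kappa|\langle x,V\rangle|\le\kappa\big(D^2/2+2\lambda^4T^2\big),\qquad 4\kappa^2|V|^2\le100\kappa\lambda^8T^2.
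$$
Hence, on $E_z$,
$$
X_z\le kD^2e^{2D}-\kappa\big(D^2/2-9\lambda^2T^2\big). \tag{15}
$$

Suppose now that $D\ge1$. If $T\le D/(6\lambda)$, then (13) gives $r\ge(1-\lambda)D$, and thus $\kappa\ge6ke^{2D}$. Therefore
$$
X_z\le-k\qquad\text{on }E_z\cap\{T\le D/(6\lambda)\}. \tag{16}
$$
On the rest of $E_z$, (13) and (15) give $X_z\le Kke^{4D+T/6}$. By (11),
$$
\mathbb E[X_z^+\mathbf 1_{E_z}]\le Kke^{4D-D/(36\lambda)}\le ke^{-D/(40\lambda)}\qquad(D\ge1). \tag{17}
$$

If $z$ is far from $u$, then $D>1$ and $s>e^{-8D}$. By (10) and Lemma 6, $k\le\lambda^{-2}e^{9D}v(u)$. Summing (17) with Lemma 14(ii) gives
$$
\sum_{z\text{ far from }u}\mathbb E[X_z^+\mathbf 1_{E_z}]\le2\lambda^{-2}e^{10-1/(40\lambda)}\,v(u)\le\frac{v(u)}8. \tag{18}
$$

### E. Inputs with No Near Center

In this case all centers are far, and
$$
X\le\psi(u,V)+\Xi+\sum_zX_z^+\mathbf 1_{E_z}.
$$
The variable $\Xi$ vanishes unless $T_*\ge|b|/(5\lambda^2)$. By (11) and Lemma 14(iii),
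$$
\mathbb E\,\Xi\le K\sigma^2\lambda^4e^{-|b|/(30\lambda^2)}\le K\lambda^2v(u).
$$
Together with Lemma 7 and (18), this gives $\mathbb EX\le(\frac12+\frac18+K\lambda^2)v(u)\le v(u)$.

### F. Inputs with a Near Center

Let $z$ be near $u$, and keep the notation of part D. By Lemma 14(i), every other center $z'$ satisfies $|u-z'|\ge3\max\{L,L_{z'}\}$. In particular, it is far from $u$.

Let $G\subseteq E_z$ be the event that $\theta_z$ is selected, and let $p=\mathbb P(G^c)$. By (13), failure of $E_z$ requires $T\ge L/(10\lambda^2)$, and occurrence of $E_{z'}$ requires $T_{z'}\ge|u-z'|/(10\lambda^2)$. Thus (11) and Lemma 14(ii) give
$$
p\le Ke^{L-L/(30\lambda^2)}\le\lambda^8e^{-18L}.
$$
Since $v(u)\ge e^{-L/2}v(z)\ge\lambda^2\sigma^2e^{-9L}$, it follows that
$$
\sigma^2\sqrt p\le\lambda^2v(u). \tag{19}
$$

We have
$$
X\le X_z\mathbf 1_G+\psi(u,V)+\Xi\,\mathbf 1_{G^c}+\sum_{z'\ne z}X_{z'}^+\mathbf 1_{E_{z'}},
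$$
and Cauchy–Schwarz gives $\mathbb E[\Xi\,\mathbf 1_{G^c}]\le K\sigma^2\sqrt p$. In view of Lemma 7, (18), and (19), it remains to show that
$$
\mathbb E[X_z\mathbf 1_G]\le K\lambda^2v(u). \tag{20}
$$

If $D\ge1$, the event $G\cap\{T\le D/(6\lambda)\}$ has probability at least $1/2$. Then (16) and (17) give $\mathbb E[X_z\mathbf 1_G]\le-k/2+ke^{-D/(40\lambda)}\le0$.

If $D<1$, we integrate (14) over $G$ in four parts.

1. Since $\kappa\ge e^4k$ and $\mathbb P(G)\ge1/2$, the first term contributes at most $-kD^2$.

2. Since $\mathbb EV=0$, the next two terms contribute at most
$$
-\tfrac14x^TAx+2\,\mathbb E[\langle Ax,V\rangle\mathbf 1_{G^c}]\le4p\,\mathbb E[V^TAV]\le K\sigma^2p.
$$

3. For the fourth term, let $\kappa^\circ=ke^{4r(V)}$. This is an even function of $V$, so $\mathbb E[\kappa^\circ\langle x,V\rangle]=0$. Both $r(V)$ and $r(x+V)$ are at most $1+5\lambda^2T$, and
$$
|r(x+V)-r(V)|\le\tfrac12\big|D^2+2\langle x,V\rangle\big|\le2DT.
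$$
Hence $|\kappa-\kappa^\circ|\le KkDTe^{20\lambda^2T}$. The contribution is
$$
-2\,\mathbb E[(\kappa-\kappa^\circ)\langle x,V\rangle\mathbf 1_G]+2\,\mathbb E[\kappa^\circ\langle x,V\rangle\mathbf 1_{G^c}]\le Kk\sigma\big(D^2+D\sqrt p\big)\le kD^2+K\sigma^2p.
$$

4. By (10), (11), and (13), the last two terms contribute at most
$$
40\sigma^2(\operatorname{tr}A)^2+K\lambda^8\sigma^2s^2\le K\lambda^2v(z)\le K\lambda^2v(u).
$$

The terms $\pm kD^2$ cancel, and (19) gives (20). Therefore $\mathbb EX\le(\frac12+\frac18+K\lambda^2)v(u)\le v(u)$ in this case as well, which proves Theorem 11. ∎
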